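\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,times}
\usepackage[a4paper,total={6.2in,8.5in}]{geometry}

\newcommand{\T}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\xv}{\bm x}\newcommand{\yv}{\bm y}\newcommand{\zv}{\bm z}
\newcommand{\uv}{\bm u}\newcommand{\vv}{\bm v}\newcommand{\wv}{\bm w}
\newcommand{\av}{\bm a}\newcommand{\pv}{\bm p}\newcommand{\qv}{\bm q}
\newcommand{\fv}{\bm f}\newcommand{\gv}{\bm g}\newcommand{\hv}{\bm h}
\newcommand{\At}{\mathbb A}
\newcommand{\Eig}{\operatorname{Eig}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Large real eigenpairs of symmetric tensors:\\ structure and fixed-parameter computation}
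\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton correction methods converge locally to the Newton-stable eigenpairs of a symmetric tensor, but their analysis says neither where to start nor when all eigenpairs have been found. We answer both questions for the top of the spectrum of an arbitrary symmetric tensor of fixed order $m\ge3$ and dimension $n$. Scale the tensor so that its matrix unfolding has norm one, and call an eigenvalue large if it is at least $1/\kappa$. We prove that, for fixed $\kappa$ and fixed accuracy, there are $O(n)$ vectors such that every eigenvector with a large eigenvalue is close, after rescaling, to a sum of a few nearly orthogonal ones among them. A randomized algorithm finds these vectors and uses Newton corrections to produce a list that contains all $\gamma$-Newton-stable eigenpairs with a large eigenvalue. It takes $(\kappa/\gamma)^{O(\kappa^2\log^2\kappa)}n^{O(1)}$ real operations per listed eigenpair, with an exponent of $n$ that is independent of $\kappa$. For fixed $\kappa$ and $\gamma$ the number of such eigenpairs is polynomial in $n$. We find the sharp degree, and show that only $O(n)$ of them are stable for the shifted power method. We also approximate the spectral norm of the scaled tensor to additive error $\eps$ in $\exp(O(\eps^{-2}\log^3(1/\eps)))\,n^{O(1)}$ operations.
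\end{abstract}

\section{Introduction}

The real eigenvectors of a symmetric tensor, in the sense of Lim \cite{Lim} and Qi \cite{Qi}, are the critical points of a homogeneous polynomial on the unit sphere. Applications often need only those with a large eigenvalue. The largest in absolute value gives the best rank-one approximation \cite{DDV2}. In latent variable models, the parameters correspond to eigenpairs of a moment tensor whose eigenvalues exceed a known threshold \cite{AGHKT,JWCKN}.

A symmetric matrix has an orthonormal basis of $n$ eigenvectors. A tensor of order $m\ge3$ may have exponentially many isolated eigenvectors \cite{CS}, and computing its largest eigenvalue is NP-hard \cite{HL}. The general solvers rely on semidefinite hierarchies \cite{CDN} or follow exponentially many homotopy paths \cite{CHZ}. The shifted power method \cite{KM} is much cheaper, but its attracting points are local extrema.

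Jaffe, Weiss and Nadler \cite{JWN} introduced Newton correction methods that also reach saddle points. Their orthogonal variant converges quadratically to any eigenpair with a nonsingular projected Hessian, from a close enough initial guess. They do not bound the number of random guesses needed. They also point out that, without first running a homotopy solver, they cannot tell whether an eigenpair is missing. In their application to binary latent variables \cite{JWCKN}, the runtime is in general exponential in the dimension of the tensor.

Polynomial-time guarantees are known in several related settings. The components of a nearly orthogonal tensor can be recovered when the perturbation is small \cite{AGHKT,MSS,SS}. For a general tensor, the spectral norm can be approximated up to a fixed fraction of the Frobenius norm \cite{FKKV}; see \cite{BM} for a recent extension. Already for $\sum_i\bm e_i^{\otimes m}$, however, the Frobenius norm is $\sqrt n$ times the largest eigenvalue. Brand\~ao and Harrow \cite{BH} approximate injective norms with an error governed by a factorization supplied with the input, in a time whose exponent grows with the accuracy. None of these results enumerates the eigenpairs of a general tensor.

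In this work we compare the eigenvalues with $\sigma$, the largest singular value of the $n\times n^{m-1}$ unfolding. This number is easy to compute and bounds every eigenvalue. We study the eigenvalues that are at least $\sigma/\kappa$, with no assumption on the rank, sparsity or distribution of the tensor. For fixed $m$ and $\kappa$, and with $\sigma=1$, we obtain four results.
\begin{enumerate}
\item To any fixed accuracy, the corresponding eigenvectors are proportional to short, nearly orthogonal sums from one set of $O(n)$ vectors, which we call atoms (Theorem~\ref{thm:atoms}). This includes degenerate and non-isolated eigenvectors.
\item A randomized algorithm lists all the $\gamma$-Newton-stable ones, in time polynomial in $n$ and $1/\gamma$. In the cost per listed eigenpair, the exponent of $n$ does not depend on $\kappa$ (Theorem~\ref{thm:list}).
\item For fixed $\gamma$ their number is $O(n^k)$, with an explicit $k$ that is attained by orthogonal tensors. Only $O(n)$ of them are stable for the power method (Theorem~\ref{thm:count}).
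\item The spectral norm can be approximated to additive error $\eps\sigma$ in time $f(\eps)n^{O(1)}$, for an explicit function $f$ (Theorem~\ref{thm:norm}).
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:slices} describes the earlier ideas on which we build. The method and its guarantees are in Section~\ref{sec:main}. Section~\ref{sec:sharp} examines their sharpness, and Section~\ref{sec:discussion} discusses an application and the limitations. The proofs are in the appendices.

\paragraph{Notation}
Vectors are boldface and tensors are calligraphic. For a subspace $W$, $P_W$ is the orthogonal projection onto it, and $\preceq$ is the semidefinite order. Logarithms written $\log$ are to base two. The order $m\ge3$ is fixed. The letters $C,c$ denote positive constants that depend only on $m$ and may change between occurrences.

\section{Tensor eigenpairs and their scale}\label{sec:problem}

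Let $\T$ be a real symmetric tensor of order $m$ and dimension $n$. With the usual notation for mode products, put
\[
\mu(\xv)=\T(\xv,\dots,\xv),\qquad M(\xv)=\T(I,I,\xv,\dots,\xv).
\]
A pair $(\xv,\lambda)$ is an \emph{eigenpair} if $\nrm{\xv}=1$ and $M(\xv)\xv=\lambda\xv$. Its \emph{projected Hessian} $H_p(\xv)$ is the restriction of $(m-1)M(\xv)-\lambda I$ to $\xv^\perp$.

\begin{definition}[\cite{JWN,KM}]
An eigenpair is \emph{$\gamma$-Newton-stable} if $H_p(\xv)$ has no eigenvalue in $(-\gamma,\gamma)$. It is \emph{power-stable} if $H_p(\xv)$ is positive or negative definite.
\end{definition}

We write $\Eig(\tau,\gamma)$ for the set of $\gamma$-Newton-stable eigenpairs with $\lambda\ge\tau>0$. Negative eigenvalues are handled by passing to $-\T$. For even $m$ we count $(\xv,\lambda)$ and $(-\xv,\lambda)$ separately.

\paragraph{Two norms}
The spectral norm $\nrm{\T}=\max_{\nrm{\xv}=1}|\mu(\xv)|$ is the largest absolute eigenvalue. By Banach's theorem \cite{Ban}, it also equals the maximum of $\T(\xv_1,\dots,\xv_m)$ over unit vectors. Let $T_{(1)}$ be the $n\times n^{m-1}$ unfolding of $\T$, and let $T_\nu$, $\nu\in[n]^{m-2}$, be its symmetric $n\times n$ slices. Define
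\[
G(\T)=T_{(1)}T_{(1)}^T=\sum_\nu T_\nu^2,\qquad \sigma(\T)=\nrm{G(\T)}^{1/2}.
\]
Thus $\sigma(\T)$ is the largest multilinear singular value \cite{DDV1}, and
\[
\nrm{\T}\le\sigma(\T)\le\nrm{\T}_F\le\sqrt n\,\sigma(\T).
\]
Any tensor can be rescaled so that $\sigma(\T)\le1$, and we state our results under this normalization.

\paragraph{Eigenpairs as roots}
The substitution $\uv=\lambda^{-1/(m-2)}\xv$ identifies the eigenpairs with $\lambda>0$ with the nonzero roots of
\[
\fv(\uv)=\T(I,\uv,\dots,\uv)-\uv .
\]
The Jacobian of $\fv$ is $J(\uv)=(m-1)M(\uv)-I$. For any $\uv\ne\bm0$, let $\lambda(\uv)=\nrm{\uv}^{-(m-2)}$ and let $s(\uv)$ be the smallest singular value of $J(\uv)$. At a root, $J(\uv)$ has the eigenvalue $m-2$ on $\xv$ and equals $H_p(\xv)/\lambda$ on $\xv^\perp$. Hence, for $\gamma\le\lambda$,
\begin{equation}\label{eq:stable}
(\xv,\lambda)\text{ is $\gamma$-Newton-stable}\iff\lambda(\uv)s(\uv)\ge\gamma .
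\end{equation}

\paragraph{Cost model}
Real arithmetic, comparisons, elementary functions and Gaussian draws have unit cost. A symmetric eigendecomposition of size $d$ costs $O(d^3)$. The phrase \emph{with high probability} means with probability at least $1-2^{-n}$ over the draws of the algorithm, for every input. For $\kappa\ge2$ and $0<\delta\le1/2$ we abbreviate
\begin{equation}\label{eq:F}
F(\kappa,\delta)=(\kappa/\delta)^{C\kappa^2\log^2\kappa}.
\end{equation}
This quantity does not depend on $n$.

\section{Orthogonal tensors, random slices and deflation}\label{sec:slices}

Consider first the orthogonal tensor $\T_0=\sum_{i=1}^n\bm e_i^{\otimes m}$, for which $\sigma(\T_0)=\nrm{\T_0}=1$. The roots of $\fv$ are the sums of distinct coordinate vectors, with arbitrary signs when $m$ is even \cite{AGHKT,Rob}. A sum of $k$ of them has eigenvalue $k^{-(m-2)/2}$. So $n$ directions generate all the eigenvectors, and the large eigenvalues come from short sums. We will show that the top of the spectrum of every tensor has approximately this form.

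Our starting point is a \emph{random slice} $X(\gv)=\sum_\nu g_\nu T_\nu$, where $\gv$ is a standard Gaussian vector. When $\gv$ happens to correlate with $\xv^{\otimes(m-2)}$, the leading eigenspace of $X(\gv)$ nearly contains the eigenvector $\xv$. This idea, with its analysis through the norm of an unfolding, is due to Ma, Shi and Steurer \cite{MSS} and was developed by Schramm and Steurer \cite{SS}. For a general tensor it gives the following lemma, in which $\cR_W=\cR(P_W,\dots,P_W)$ is the restriction of $\cR$ to $W$.

\begin{lemma}\label{lem:slice}
Let $0<t\le1$ and $D\ge2$, and let $\cR$ be a symmetric tensor of dimension $d$ with $\sigma(\cR)\le2$ and $\nrm{\cR}\ge t$. One can sample in $Cd^C$ operations a subspace $W$ that satisfies, with probability at least $D^{-C/t^2}$,
\[
\dim W\le d/D+64/t^2\qquad\text{and}\qquad\nrm{\cR_W}\ge\nrm{\cR}/2 .
\]
\end{lemma}

Taking $D=d=n$ gives a search with $n^{O(1/t^2)}$ trials. Our main algorithmic task is to remove $t$ from this exponent. For this we use deflation, which is familiar from successive rank-one approximation \cite{ZG}. Expanding the unfolding shows that for any eigenpair,
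\begin{equation}\label{eq:deflate}
G(\T-\lambda\xv^{\otimes m})=G(\T)-\lambda^2\xv\xv^T .
\end{equation}
Deflation therefore never increases $\sigma$, and the removed directions cannot pile up.

We extend \eqref{eq:deflate} from eigenvectors to subspaces. This lets us replace the many trials of Lemma~\ref{lem:slice} by a family of small blocks whose total dimension is nearly linear in $d$. We then enlarge each block slightly and recurse. The outcome is the next proposition. It is proved, together with Lemma~\ref{lem:slice}, in Appendix~\ref{app:deflation}.

\begin{proposition}\label{prop:frame}
Let $\sigma(\T)\le1$ and $0<t\le1/2$. In $\exp(Ct^{-2}\log^2(1/t))\,n^C$ operations one can compute unit vectors $\vv_i$ and coefficients $|c_i|\le2$ such that, with high probability,
\[
\Big\|\T-\sum_ic_i\vv_i^{\otimes m}\Big\|<t\qquad\text{and}\qquad\sum_i\vv_i\vv_i^T\preceq Ct^{-2}I .
\]
\end{proposition}

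\section{A Newton-based method for all large eigenpairs}\label{sec:main}

\subsection{Atoms}

Two coordinate vectors of $\T_0$ are orthogonal, and in addition the tensor does not couple them. We measure both properties by the \emph{interaction}
\begin{equation}\label{eq:iota}
\iota(\yv,\zv)=\Big((\yv^T\zv)^2+2\sum_\nu(\yv^TT_\nu\zv)^2+\sum_{\nu,\nu'}(\yv^TT_\nu T_{\nu'}\zv)^2\Big)^{1/2}.
\end{equation}
A sum of roots with no interaction is again a root. Our first theorem is a converse, in which the number of possible summands is linear in $n$. It is proved in Appendix~\ref{app:atoms}.

\begin{theorem}\label{thm:atoms}
Let $\sigma(\T)\le1$, $\kappa\ge2$ and $0<\delta\le1/2$, and write $F=F(\kappa,\delta)$. There is a set $\At$ of at most $Fn$ vectors, called atoms, with the following properties.
\begin{itemize}
\item[(i)] Every atom satisfies $1/2\le\nrm{\av}\le2\kappa$ and $\nrm{\fv(\av)}\le\delta$. Moreover, $\sum_{\av\in\At}\av\av^T\preceq FI$.
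\item[(ii)] For every eigenpair $(\xv,\lambda)$ with $\lambda\ge1/\kappa$ there are atoms $\av_1,\dots,\av_k$ such that
\[
\big\|\lambda^{-1/(m-2)}\xv-(\av_1+\dots+\av_k)\big\|\le\delta,\qquad\iota(\av_i,\av_j)\le\delta\quad(i\ne j),
\]
and
\[
1\le k\le(\nrm{\T}/\lambda)^{2/(m-2)}+\delta .
\]
\end{itemize}
A randomized algorithm computes such a set, with high probability, in $Fn^C$ operations.
\end{theorem}

The proof places a graph of bounded degree on the vectors of Proposition~\ref{prop:frame}. Each eigenvector with $\lambda\ge1/\kappa$ is concentrated near at most $4\kappa^2$ vertices, and the connected components of this vertex set give its atoms. The concentration step resembles polynomial decay estimates for band matrices \cite{DMS}. The splitting is analogous to the bubble decompositions of nonlinear analysis \cite{Str}.

\subsection{Newton corrections from sums of atoms}

Trying every short sum of atoms would put $\kappa$ back into the exponent of $n$. We avoid this by showing that each partial sum in Theorem~\ref{thm:atoms}(ii) inherits the Newton stability of the whole sum, up to a small error. Eigenpairs can thus be built one atom at a time, as in Algorithm~\ref{alg:list}. The constant $C_0$ there is sufficiently large and depends only on $m$.

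\begin{algorithm}[t]
\caption{Newton corrections from sums of atoms}\label{alg:list}
\begin{algorithmic}[1]
\STATE Input: tensor $\T$ with $\sigma(\T)\le1$, parameters $\kappa\ge2$ and $0<\gamma\le1/(2\kappa)$
\STATE Set $\delta=(\gamma/\kappa)^{C_0}$ and compute the atoms $\At$ of Theorem~\ref{thm:atoms}
\STATE Initialize an empty list $\mathbb L$ and a queue that holds the vector $\bm0$
\WHILE{the queue is not empty}
\STATE Remove a vector $\wv$ from the queue
\FORALL{$\vv=\wv+\av$ with $\av\in\At$}
\IF{$\nrm{\vv}\ge\frac12$, $\nrm{\fv(\vv)}\le\sqrt\delta$, $\lambda(\vv)\ge\frac1\kappa-\frac\gamma4$ and $\lambda(\vv)s(\vv)\ge\frac{3\gamma}4$}
\STATE Apply $\vv\leftarrow\vv-J(\vv)^{-1}\fv(\vv)$ for $\lceil C_0(n+\log(1/\delta))\rceil$ steps
\STATE If $\vv$ represents a new root, add it to $\mathbb L$ and to the queue
\ENDIF
\ENDFOR
\ENDWHILE
\RETURN $\mathbb L$
\end{algorithmic}
\end{algorithm}

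\subsubsection*{Completeness guarantees}

We identify a listed vector with the eigenpair to which its Newton iteration converges. The next two theorems are proved in Appendix~\ref{app:list}.

\begin{theorem}\label{thm:list}
Let $\sigma(\T)\le1$, $\kappa\ge2$ and $0<\gamma\le1/(2\kappa)$. With high probability, Algorithm~\ref{alg:list} returns vectors from which Newton's iteration converges quadratically to distinct roots of $\fv$, with
\[
\Eig(1/\kappa,\gamma)\ \subseteq\ \mathbb L\ \subseteq\ \Eig(1/\kappa-\gamma/2,\ \gamma/2),
\]
and it uses at most $F(\kappa,\gamma)\,n^C(1+|\mathbb L|)$ operations.
\end{theorem}

\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:list},
\[
|\Eig(1/\kappa,\gamma)|\le\big(F(\kappa,\gamma)\,n\big)^k,\qquad k=\big\lfloor(\kappa\nrm{\T})^{2/(m-2)}+\gamma\big\rfloor .
\]
At most $F(\kappa,\gamma)\,n$ of these eigenpairs are power-stable.
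\end{theorem}

Applying Theorem~\ref{thm:count} to the outer set in Theorem~\ref{thm:list} shows that, for fixed $\kappa$, the total runtime is polynomial in $n$ and $1/\gamma$.

\subsection{The largest eigenvalue}

For $\lambda=\nrm{\T}$, Theorem~\ref{thm:atoms} allows only one atom. This gives the following result, which needs no stability assumption. Its proof is also in Appendix~\ref{app:list}.

\begin{theorem}\label{thm:norm}
Let $\T$ be a symmetric tensor.
\begin{itemize}
\item[(i)] Given $\kappa\ge2$ with $\sigma(\T)\le\kappa\nrm{\T}$, and $0<\delta\le1/2$, one can find with high probability a unit vector with $|\mu(\xv)|\ge(1-\delta)\nrm{\T}$ in $F(\kappa,\delta)\,n^C$ operations.
\item[(ii)] Given $0<\eps\le1/2$, one can find with high probability a unit vector with $|\mu(\xv)|\ge\nrm{\T}-\eps\sigma(\T)$ in $\exp(C\eps^{-2}\log^3(1/\eps))\,n^C$ operations.
\end{itemize}
\end{theorem}

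\section{Sharpness of the guarantees}\label{sec:sharp}

We return to $\T_0$ and let $k=\lfloor\kappa^{2/(m-2)}\rfloor$. Each normalized sum of $k$ coordinate vectors is an eigenvector with $\lambda=k^{-(m-2)/2}\ge1/\kappa$. The eigenvalues of its projected Hessian belong to $\{(m-2)\lambda,-\lambda\}$. Hence $|\Eig(1/\kappa,\gamma)|\ge\binom nk$, which matches the exponent in Theorem~\ref{thm:count} for all sufficiently small $\gamma$. The $n$ coordinate vectors are power-stable, so the linear bounds on the numbers of atoms and of power-stable eigenpairs are also of the right order.

The factor $\kappa^2$ in the exponent of \eqref{eq:F} has a counterpart in a hardness result. It follows from the reductions of Motzkin and Straus \cite{MS} and Nesterov \cite{Nes} by keeping track of $\sigma$; see Appendix~\ref{app:eth}.

\begin{proposition}\label{prop:eth}
Let $m\in\{3,4\}$ and assume the randomized exponential time hypothesis. No randomized Turing machine, given a rational tensor with $\sigma(\T)\le\kappa\nrm{\T}$, approximates $\nrm{\T}$ to relative error $\kappa^{-6}$ in time $2^{o(\kappa^2)}$ times a polynomial in the input length.
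\end{proposition}

At this accuracy Theorem~\ref{thm:norm}(i) uses $2^{O(\kappa^2\log^3\kappa)}n^C$ real operations. The two exponents differ by a polylogarithmic factor, although the bounds refer to different cost models.

\section{Discussion and summary}\label{sec:discussion}

The eigenvectors whose eigenvalues are comparable with $\sigma(\T)$ are organized approximately as those of an orthogonal tensor. This structure supplies a complete set of initial guesses for the stable ones, and a point at which the search can stop.

\paragraph{Binary latent variables}
In \cite{JWCKN}, a hidden vector $\hv\in\{0,1\}^n$ has an arbitrary joint law with a nonsingular second moment matrix $\Sigma=\mathbb E\hv\hv^T$. The population tensor is $\T=\mathbb E\,\yv^{\otimes3}$, where $\yv$ is a rotation of $\Sigma^{-1/2}\hv$. The relevant eigenvalues are $p_i^{-1/2}$, with $p_i=\mathbb Eh_i$. For a unit vector $\vv$ and a matrix $B$, the Cauchy--Schwarz inequality and $\mathbb E\yv\yv^T=I$ give
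\[
\big(\mathbb E[(\vv^T\yv)\,\yv^TB\yv]\big)^2\le\mathbb E\big[\nrm{\yv}^2\nrm{B\yv}^2\big]\le\max\nrm{\yv}^2\,\nrm{B}_F^2 .
\]
So $\sigma(\T)\le\max\nrm{\yv}$. Suppose that at most $r$ units are active at a time and that $\Sigma\succeq a(\max_ip_i)I$ for some $a>0$. Then every relevant eigenvalue is at least $\sigma(\T)\sqrt{a/r}$. For fixed $r/a$, Algorithm~\ref{alg:list} therefore finds all the relevant eigenpairs in polynomial time, provided that their stability margins are at least $\sigma(\T)/n^{O(1)}$. No independence between the units is required.

\paragraph{Small eigenvalues}
Our bounds are useful when $\kappa$ is small compared with $\sqrt n$. They give no improvement for the Gaussian tensors simulated in \cite{JWN}, for which $\sigma(\T)/\nrm{\T}$ is of order $n^{(m-2)/2}$.

\paragraph{Runtime}
The constants in \eqref{eq:F} are large, and we make no claim about practical speed or finite-precision behavior. It remains open whether the method can be made deterministic at a similar cost.

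\appendix

\section{\normalfont Auxiliary results}\label{app:aux}

In this appendix $\sigma(\T)\le1$. We write $O^*(\eps)$ for a scalar, vector or matrix of norm at most $\kappa^C\eps$. Since $\kappa\ge2$, this notation absorbs constant factors.

Restriction to a subspace does not increase $\sigma$. Contraction with a unit vector does not increase the Frobenius norm. Together with Banach's theorem, this gives
\begin{equation}\label{eq:M}
\nrm{M(\yv)}_F\le\nrm{\yv}^{m-2},\qquad\nrm{M(\yv)}\le\nrm{\T}\nrm{\yv}^{m-2},
\end{equation}
and, by telescoping,
\begin{equation}\label{eq:lip}
|\mu(\xv)-\mu(\yv)|\le m\nrm{\T}\nrm{\xv-\yv}\qquad\text{for }\nrm{\xv},\nrm{\yv}\le1 .
\end{equation}
On a ball of radius $\kappa^C$, the maps $\fv$, $M$ and $J$ have Lipschitz constants $O^*(1)$.

Define $\Phi(B)=\sum_\nu T_\nu BT_\nu$. This linear map preserves the semidefinite order. Since $\Phi(I)=G(\T)$, we have
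\begin{equation}\label{eq:Phi}
\Phi(I)\preceq I,\qquad\tr\Phi(B)\le\tr B\quad\text{for }B\succeq0 .
\end{equation}
For $B\succeq0$ and $\beta>0$, let $V(B,\beta)$ be the span of the eigenvectors of $B$ with eigenvalues above $\beta^2$. Its projection is at most $B/\beta^2$, so its dimension is at most $\tr B/\beta^2$.

\begin{lemma}\label{lem:grow}
Suppose that $\yv\yv^T\preceq B$. Then $\dist(\yv,V(B,\beta))\le\beta$. Also, for every $\zv$, the vector $\yv'=M(\zv)\yv$ satisfies $\yv'\yv'^T\preceq\nrm{\zv}^{2(m-2)}\Phi(B)$.
\end{lemma}

\begin{proof}
A unit vector $\pv\perp V(B,\beta)$ satisfies $(\pv^T\yv)^2\le\pv^TB\pv\le\beta^2$. For the second claim, any $\pv$ satisfies
\[
(\pv^T\yv')^2=\T(\pv,\yv,\zv,\dots,\zv)^2\le\nrm{\zv}^{2(m-2)}\sum_\nu(\pv^TT_\nu\yv)^2=\nrm{\zv}^{2(m-2)}\pv^T\Phi(\yv\yv^T)\pv .\qedhere
\]
\end{proof}

Next, let $\Psi(B)=B+\Phi(B)$, and let $L_{\yv}$ be the matrix whose columns are $\yv$ and all the $T_\nu\yv$. Then $L_{\yv}L_{\yv}^T=\Psi(\yv\yv^T)$, and
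\begin{equation}\label{eq:iota2}
\iota(\yv,\zv)^2=\nrm{L_{\yv}^TL_{\zv}}_F^2=\tr\big(\Psi(\yv\yv^T)\Psi(\zv\zv^T)\big).
\end{equation}
Thus $\iota$ is a seminorm in each argument, and $\iota(\yv,\zv)\le2\nrm{\yv}\nrm{\zv}$.

\begin{lemma}\label{lem:add}
Let $k\le4\kappa^2$, $\nrm{\wv_i}\le2\kappa$ for $i\in[k]$, and $\iota(\wv_i,\wv_j)\le\eps$ for $i\ne j$. Then $\wv=\sum_i\wv_i$ satisfies
\[
\nrm{\wv}^2=\sum_i\nrm{\wv_i}^2+O^*(\eps),\quad M(\wv)=\sum_iM(\wv_i)+O^*(\eps),\quad\fv(\wv)=\sum_i\fv(\wv_i)+O^*(\eps).
\]
For $i\ne j$, each of $M(\wv_i)\wv_j$, $M(\wv_i)M(\wv_j)$ and $\fv(\wv_i)^T\fv(\wv_j)$ is $O^*(\eps)$.
\end{lemma}

\begin{proof}
By \eqref{eq:iota}, both $|\wv_i^T\wv_j|$ and $\nrm{\T(\wv_i,\wv_j,I,\dots,I)}_F$ are at most $\eps$. This bounds all mixed terms in the three expansions, as well as $M(\wv_i)\wv_j$. For all $\pv$ and $\yv$,
\[
\nrm{M(\yv)\pv}\le\nrm{\yv}^{m-3}\nrm{\T(\pv,\yv,I,\dots,I)}_F,
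\]
that is, $M(\yv)^2\preceq\nrm{\yv}^{2(m-3)}\Phi(\yv\yv^T)$. By \eqref{eq:iota2}, $\nrm{M(\wv_i)M(\wv_j)}_F^2=\tr(M(\wv_i)^2M(\wv_j)^2)=O^*(\eps^2)$. The last claim follows by expanding $\fv(\yv)=M(\yv)\yv-\yv$.
\end{proof}

Finally, we need two facts about Gaussian vectors. In dimension $d$, the matrix moment bound of \cite{Tro} states that $\mathbb E\tr e^{\theta X(\gv)}\le\tr\exp(\frac{\theta^2}2\sum_\nu T_\nu^2)$ for real $\theta$. The right side is at most $de^{\theta^2/2}$. Hence, for $\theta>0$,
\begin{equation}\label{eq:tail}
\mathbb E\,\#\{\text{eigenvalues of $X(\gv)$ of modulus at least }\theta\}\le2de^{-\theta^2/2}.
\end{equation}
Also, for a fixed vector $\hv$ and a measurable set $\Omega$,
\begin{equation}\label{eq:shift}
\Pr(\gv-\hv\in\Omega)\ge e^{-\nrm{\hv}^2}\Pr(\gv\in\Omega)^2 .
\end{equation}
This is the Cauchy--Schwarz inequality, because the likelihood ratio of the two laws has second moment $e^{\nrm{\hv}^2}$.

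\section{\normalfont Proofs of Lemma \ref{lem:slice} and Proposition \ref{prop:frame}}\label{app:deflation}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Put $\T=\cR/2$, and let $(\xv,\lambda)$ be an eigenpair with $|\lambda|=\nrm{\T}\ge t/2$. Set $\theta=\max\{2m,\sqrt{2\ln(8D)}\}$ and $b=8\theta/t$. Let $W$ be the span of the eigenvectors of $X(\gv)$ whose eigenvalues exceed $2\theta$ in modulus.

Write $X(\gv)=X_0+bM(\xv)$, where $X_0=X(\gv-b\xv^{\otimes(m-2)})$. Consider the event that $\nrm{X_0\xv}\le2$ and that $X_0$ has at most $d/D$ eigenvalues of modulus at least $\theta$. For an unshifted slice this event has probability at least $1/2$, by Markov's inequality, \eqref{eq:tail} and $\mathbb E\nrm{X(\gv)\xv}^2\le1$. By \eqref{eq:shift}, its probability for $X_0$ is at least $e^{-b^2}/4\ge D^{-C/t^2}$.

Assume that the event holds. By \eqref{eq:M}, $bM(\xv)$ has at most $b^2/\theta^2=64/t^2$ eigenvalues of modulus at least $\theta$. Weyl's inequality gives the bound on $\dim W$. Moreover,
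\[
(b|\lambda|-2\theta)\dist(\xv,W)\le\nrm{X(\gv)\xv-b\lambda\xv}=\nrm{X_0\xv}\le2 .
\]
So $\dist(\xv,W)\le1/\theta\le1/(2m)$, and \eqref{eq:lip} gives $\nrm{\T_W}\ge\nrm{\T}/2$.
\end{proof}

The next lemma is the block version of \eqref{eq:deflate}. The role of the eigenvector is played by an approximate stationary point of the Tucker approximation problem \cite{DDV2}.

\begin{lemma}\label{lem:block}
Let $\cR$ have dimension $d$ and $\sigma(\cR)\le2$. Let $t,\zeta\in(0,1]$ and $b\ge1$, let $W_0$ be a subspace of dimension at most $b$, and put $\eta=t/(8m^2\log2b)$. There is a procedure with cost $C(d/\zeta)^C$ that either fails or returns a subspace $W$ with $1\le\dim W\le b$ and
\begin{equation}\label{eq:block}
G(\cR-\cR_W)+\eta^2P_W\preceq G(\cR)+\zeta I .
\end{equation}
It does not fail if $\nrm{\cR_{W_0}}\ge t/4$.
\end{lemma}

\begin{proof}
Define $\psi(W)=\nrm{\cR_W}_F^2-m\eta^2\dim W$, and start from $W=W_0$.

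First we make $\psi$ positive. While $W\ne\{\bm0\}$ and $\psi(W)\le0$, replace $W$ by $W'=V(G(\cR_W),\sqrt{2m}\,\eta)$. Since $\tr G(\cR_W)\le m\eta^2\dim W$, the dimension drops by a factor of at least two. So there are at most $\log2b$ such steps. For a unit vector $\xv\in W$, we have $\nrm{\cR_W(\xv-P_{W'}\xv,I,\dots,I)}_F\le\sqrt{2m}\,\eta$. Telescoping shows that a step lowers $\nrm{\cR_W}$ by at most $m\sqrt{2m}\,\eta\le m^2\eta$, so the total loss is at most $t/8$. We declare failure if $W=\{\bm0\}$ is reached. This cannot happen when $\nrm{\cR_{W_0}}\ge t/4$.

Now $\psi(W)>0$. Write $P=P_W$ and $Y=R_{(1)}P^{\otimes(m-1)}R_{(1)}^T$. We apply the following two moves until neither is available.

\emph{Deletion.} If a unit vector $\pv\in W$ has $\pv^TG(\cR_W)\pv<\eta^2$, replace $W$ by $W\cap\pv^\perp$. This lowers $\nrm{\cR_W}_F^2$ by at most $m\,\pv^TG(\cR_W)\pv$, so $\psi$ increases.

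\emph{Rotation.} If $\nrm{(I-P)YP}>\zeta$, take unit vectors $\pv\in W$ and $\qv\perp W$ with $\qv^TY\pv>\zeta$. Rotate $\pv$ towards $\qv$ by an angle $\phi$, and let $P_\phi$ be the resulting projection. The function $\phi\mapsto\langle\cR,P_\phi^{\otimes m}\cR\rangle$ has derivative $2m\,\qv^TY\pv$ at zero. Since $\nrm{P_\phi'}=1$, $\nrm{P_\phi''}=2$ and $\nrm{\cR}_F^2\le4d$, its second derivative is at most $4m(m+1)d$ in modulus. The angle $\phi=\zeta/(2(m+1)d)$ therefore increases $\psi$ by at least $\zeta^2/(4d)$.

As $\psi\le4d$, there are at most $16d^2/\zeta^2$ rotations, and there are at most $d$ deletions. At the end $\psi>0$, so $W\ne\{\bm0\}$. Also $G(\cR_W)=PYP\succeq\eta^2P$. The unfolding of $\cR_W$ is $PR_{(1)}P^{\otimes(m-1)}$, and therefore
\begin{align*}
G(\cR-\cR_W)&=G(\cR)-YP-PY+PYP\\
&=G(\cR)-PYP-\big[(I-P)YP+PY(I-P)\big].
\end{align*}
The bracket has norm at most $\zeta$, which proves \eqref{eq:block}.
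\end{proof}

A \emph{$(t,b)$-finder} is a routine that takes a tensor $\cR$ with $\sigma(\cR)\le2$ and returns a list of subspaces of dimension at most $b$. A call is \emph{correct} if either $\nrm{\cR}<t$ or some listed subspace has $\nrm{\cR_W}\ge t/4$.

\begin{lemma}\label{lem:decomp}
Let $\T$ have dimension $d$ and $\sigma(\T)\le1$. Let $t,b,\eta$ be as in Lemma~\ref{lem:block}, and let $K\ge2/\eta^2$. With at most $Kd+1$ calls to a $(t,b)$-finder, and $(Kd)^C$ operations per returned subspace, one can compute a decomposition $\T=\cR+\sum_i\cS_i$ and nonzero subspaces $W_i$ with
\[
\cS_i=(\cS_i)_{W_i},\qquad\nrm{\cS_i}\le2,\qquad\dim W_i\le b,\qquad\sum_iP_{W_i}\preceq KI .
\]
If all calls are correct, then $\nrm{\cR}<t$, and for all unit vectors $\xv,\yv,\zv$,
\begin{equation}\label{eq:overlap}
|\T(\zv,\yv,\xv,\dots,\xv)|\ge2t\quad\Longrightarrow\quad\max_i\nrm{P_{W_i}\zv}\ge\frac t{2K}.
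\end{equation}
\end{lemma}

\begin{proof}
Set $\zeta=1/(Kd+1)$ and $\cR=\T$. Call the finder on $\cR$, and apply Lemma~\ref{lem:block} to the listed subspaces. If some application returns a subspace $W_i$, subtract $\cS_i=\cR_{W_i}$ from $\cR$ and call the finder again. Otherwise stop.

After $N\le Kd+1$ subtractions, \eqref{eq:block} gives
\[
G(\cR)+\eta^2\sum_{i\le N}P_{W_i}\preceq(1+N\zeta)I\preceq2I .
\]
So $\sigma(\cR)\le2$ is maintained, $\nrm{\cS_i}\le2$, and $\sum_iP_{W_i}\preceq KI$. Taking traces gives $N\le Kd$, so the loop stops within the stated number of calls. If the last call is correct, then $\nrm{\cR}<t$. In that case the left side of \eqref{eq:overlap}, $m\ge3$ and the Cauchy--Schwarz inequality imply
\[
t\le\sum_i|\cS_i(\zv,\yv,\xv,\dots,\xv)|\le2\sum_i\nrm{P_{W_i}\zv}\nrm{P_{W_i}\yv}\nrm{P_{W_i}\xv}\le2K\max_i\nrm{P_{W_i}\zv}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:recursion}
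Let $\sigma(\T)\le1$, $\kappa\ge2$ and $0<p\le1/2$. In $\exp(C\kappa^2\log^2\kappa)\,n^C\log(1/p)$ operations one can compute a unit vector $\xv$ such that, if $\nrm{\T}\ge1/\kappa$, then $|\mu(\xv)|\ge\nrm{\T}/4$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
Fix the parameters
\begin{gather*}
t=\frac1{4\kappa},\quad K=2\Big(\frac{8m^2\log2n}t\Big)^2,\quad\alpha=\frac t{2K},\quad\eps=\frac1{8m\log2n},\quad j=\Big\lceil\log_{4/3}\frac2{\alpha\eps}\Big\rceil,\\
\beta=\frac{\alpha\eps}{2(2\kappa)^j},\qquad Q=\frac{j+1}{\beta^2},\qquad D=4KQ^2,\qquad d_0=\frac{128D}{t^2}.
\end{gather*}

\emph{The tree.} We build a tree of subspaces with root $\R^n$. A node $V$ of dimension $d\le d_0$ is a leaf. Otherwise, regard $\T_V$ as a tensor on $V$ and apply Lemma~\ref{lem:decomp} to it with $b=d/D$. The finder samples repeatedly from Lemma~\ref{lem:slice}, with $2D$ in place of $D$, and discards subspaces of dimension above $b$. Note that $d/(2D)+64/t^2\le b$. The children of $V$ are the nonzero spaces
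\[
V_i=V(B_i,\beta),\qquad B_i=\sum_{l=0}^j\Phi^l(P_{W_i}),
\]
where $\Phi$ is formed from $\T_V$. By \eqref{eq:Phi}, $\dim V_i\le Q\dim W_i$. Hence
\[
\sum_i(\dim V_i)^2\le Q^2\cdot\frac dD\cdot Kd=\frac{d^2}4 .
\]
The tree thus has depth at most $\log n$ and at most $2n^2$ nodes.

\emph{One child keeps the norm.} Assume that the finder calls are correct and that an internal node has $\nrm{\T_V}\ge2t$. Let $(\xv,\lambda)$ be an eigenpair of $\T_V$ with $|\lambda|=\nrm{\T_V}$, and let $M$ be the matrix $M(\xv)$ of $\T_V$. The vector $\xv$ maximizes $\mu/\lambda$ on the unit sphere of $V$. The second-order condition and \eqref{eq:M} place the eigenvalues of $M/\lambda$ on $\xv^\perp$ in $[-1,1/(m-1)]$. Those of $(I+M/\lambda)/2$ on $\xv^\perp$ then lie in $[0,3/4]$.

By \eqref{eq:overlap}, $\nrm{P_{W_i}\xv}\ge\alpha$ for some $i$. Put $\vv=P_{W_i}\xv/\nrm{P_{W_i}\xv}^2$, so that $\vv^T\xv=1$ and $\vv\vv^T\preceq\alpha^{-2}P_{W_i}$. The vector $\yv=2^{-j}(I+M/\lambda)^j\vv$ satisfies
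\[
\nrm{\yv-\xv}\le(3/4)^j/\alpha\le\eps/2 .
\]
By Lemma~\ref{lem:grow}, $\dist(M^l\vv,V_i)\le\beta/\alpha$ for $0\le l\le j$. Since $\yv$ is a convex combination of the vectors $\lambda^{-l}M^l\vv$, we get $\dist(\yv,V_i)\le(2\kappa)^j\beta/\alpha=\eps/2$. By \eqref{eq:lip}, $\nrm{\T_{V_i}}\ge(1-m\eps)\nrm{\T_V}$.

If $\nrm{\T}\ge1/\kappa$, induction gives a path from the root to a leaf along which $\nrm{\T_V}\ge\frac78\nrm{\T}\ge2t$.

\emph{The leaves.} At each leaf, repeatedly sample $W$ from Lemma~\ref{lem:slice} with $2d_0$ in place of $D$, and then a uniform unit vector in $W$ if $W\ne\{\bm0\}$. Return the best vector found, or an arbitrary unit vector if there is none. At the leaf just found, one trial gives $\dim W\le C\kappa^2$ and $\nrm{\T_W}\ge\frac7{16}\nrm{\T}$ with probability at least $d_0^{-C\kappa^2}$. The unit vector is then within $1/(4m)$ of a maximizer of $|\mu|$ on the sphere of $W$ with probability at least $e^{-C\kappa^2}$. By \eqref{eq:lip}, it has $|\mu|\ge\frac34\cdot\frac7{16}\nrm{\T}\ge\nrm{\T}/4$.

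\emph{Cost.} There are at most $(\kappa n)^C$ finder calls and leaves. Using $d_0^{C\kappa^2}\log(\kappa n/p)$ fresh trials for each makes the total failure probability at most $p$. Now $\log d_0\le C\log\kappa\cdot\log(\kappa\log2n)$, so $d_0^{C\kappa^2}\le(\kappa\log2n)^a$ for an integer $a\le C\kappa^2\log\kappa$. Since $(\ln2n)^a\le2n\cdot a!$, this is at most $n\exp(C\kappa^2\log^2\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Lemma~\ref{lem:recursion}, applied to $\cR/2$ with $\kappa=2/t$, gives a $(t,1)$-finder. Use it in Lemma~\ref{lem:decomp} with $K=128m^4/t^2$ and $p=2^{-n-2}/(Kn+1)$. Each $W_i$ is a line spanned by a unit vector $\vv_i$, and $\cS_i=c_i\vv_i^{\otimes m}$. All calls are correct with probability at least $1-2^{-n-2}$.
\end{proof}

\section{\normalfont Construction of the atoms}\label{app:atoms}

Let $\mathbb B$ be the closed ball of radius $\rho=(2\kappa)^{1/(m-2)}$ about the origin. By \eqref{eq:M}, $\nrm{M(\uv)}_F\le2\kappa$ on $\mathbb B$. We first show how to cover the approximate roots in a space of small dimension.

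\begin{lemma}\label{lem:cover}
Let $\T$ have dimension $d$ and $\sigma(\T)\le1$, and let $0<\eps\le1/2$. Put
\[
Z_\eps=\{\uv\in\mathbb B:\nrm{\fv(\uv)}\le\eps/64\},\qquad F_0=\big((2d)^{\log\kappa}/\eps\big)^{C\kappa^2}.
\]
In $Cd^C\log(\kappa/\eps)$ operations one can sample $\vv\in\mathbb B$ so that $\Pr(\nrm{\vv-\uv}\le\eps)\ge1/F_0$ for each $\uv\in Z_\eps$. Consequently:
\begin{itemize}
\item[(i)] a subset of $Z_\eps$ with pairwise distances above $2\eps$ has at most $F_0$ elements;
\item[(ii)] with probability at least $1-p$, every point of $Z_\eps$ is within $3\eps$ of one of $\lceil F_0\ln(F_0/p)\rceil$ independent samples.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\uv\in Z_\eps$. The sampler starts with $\vv=\bm0$ and $r=\rho$, and halves $r$ in each round until $r\le\eps$. Suppose that $\nrm{\vv-\uv}\le r$ at the start of a round. Below we choose, without using $\uv$, a subspace $W$ and a vector $\zv$ with the aim that
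\begin{equation}\label{eq:round}
\dim W\le C\kappa^2,\qquad\nrm{(I-P_W)(\uv-\zv)}\le r/4 .
\end{equation}
We then draw $\yv$ uniformly from the ball in $W$ with center $P_W\vv$ and radius $5r/4$. The new $\vv$ is the nearest point of $\mathbb B$ to $\yv+(I-P_W)\zv$. With probability $5^{-\dim W}$ we have $\nrm{\yv-P_W\uv}\le r/4$. If \eqref{eq:round} also holds, the new $\vv$ is within $r/2$ of $\uv$.

If $r\le1/(16m^2\kappa)$, take $\zv=M(\vv)\vv$. Let $W$ be spanned by the eigenvectors of $M(\vv)$ with eigenvalues of modulus at least $1/(8m)$. Then $\dim W\le(16m\kappa)^2$. By Taylor's formula,
\[
\nrm{\uv-\zv-(m-1)M(\vv)(\uv-\vv)}\le m^2\kappa r^2+\nrm{\fv(\uv)}\le r/16+r/64 .
\]
The component of $(m-1)M(\vv)(\uv-\vv)$ orthogonal to $W$ has norm at most $r/8$. So \eqref{eq:round} holds.

For larger $r$, take $\zv=\bm0$, $\theta=\sqrt{2\ln(4d)}$ and $\xi=r/(16\rho)$. Let $W$ be spanned by the eigenvectors of
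\[
\widehat M=M(\vv)+(\xi/\theta)X(\gv)
\]
with eigenvalues at least $1/2$. We have $\widehat M-M(\uv)=(\xi/\theta)X(\gv-\hv)$, where
\[
\hv=(\theta/\xi)\big(\uv^{\otimes(m-2)}-\vv^{\otimes(m-2)}\big),\qquad\nrm{\hv}\le(\theta/\xi)\,m\rho^{m-3}r=32m\kappa\theta .
\]
By \eqref{eq:tail} and \eqref{eq:shift}, $\nrm{\widehat M-M(\uv)}\le\xi\le1/16$ with probability at least $(2d)^{-C\kappa^2}$. On this event, Weyl's inequality gives $\dim W\le16\nrm{M(\uv)}_F^2\le64\kappa^2$. Also
\[
\nrm{(I-P_W)\uv}\le2\nrm{\widehat M\uv-\uv}\le2(\xi\rho+r/64)\le r/4 .
\]
So \eqref{eq:round} holds again.

There are at most $\log(4\kappa/\eps)$ rounds, and at most $C\log\kappa$ of them are of the second kind. Multiplying their conditional success probabilities gives the bound $1/F_0$. For (i), the $\eps$-balls around the points are disjoint, and each has probability at least $1/F_0$. For (ii), apply a union bound to a maximal subset as in (i).
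\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Let $\eps=(\delta/\kappa)^{C_1}$, where $C_1$ is a sufficiently large constant. The exponents hidden in $O^*$ below do not depend on $C_1$. Hence all the $O^*(\eps)$ errors can be made smaller than $\delta$ and than any given constant.

\emph{Step 1: the graph.} Apply Proposition~\ref{prop:frame} with $t=1/(4\kappa)$. It gives at most $Kn$ unit vectors with $\sum_i\vv_i\vv_i^T\preceq KI$, where $K=C\kappa^2$. By its proof, \eqref{eq:overlap} holds for the lines that they span. Put
\[
\alpha=\frac t{2K},\qquad j=\Big\lceil\log\frac\kappa{\alpha\eps}\Big\rceil,\qquad\Lambda=\frac{\kappa^{2j+2}}{\alpha^2},\qquad B_i=\Lambda\,\Phi^j(\vv_i\vv_i^T).
\]
By \eqref{eq:Phi}, $\tr B_i\le\Lambda$ and $\sum_iB_i\preceq\Lambda KI$. Join two distinct indices $i,l$ if $\tr(\Psi(B_i)\Psi(B_l))>\eps^4$. Since $\sum_l\tr(\Psi(B_i)\Psi(B_l))\le4\Lambda^2K$, every degree is at most $\Delta=4\Lambda^2K/\eps^4$.

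Call a connected set of at most $4\kappa^2$ vertices a \emph{cluster}. Walking around a spanning tree shows that each vertex lies in at most $\Delta^{8\kappa^2}$ clusters, and gives a way to enumerate them. For a cluster $L$, let
\[
V_L=V\Big(\sum_{i\in L}B_i,\ \eps\Big),\qquad\text{so that}\qquad\dim V_L\le4\kappa^2\Lambda/\eps^2\le\Delta .
\]
Our choice of parameters gives
\begin{equation}\label{eq:Delta}
\log\Delta\le C\log\kappa\cdot\log(\kappa/\delta).
\end{equation}

\emph{Step 2: a root is concentrated near few vertices.} Let $(\xv,\lambda)$ be any eigenpair with $\lambda\ge1/\kappa$. Let $\uv$ be its root, and put $M=M(\uv)$. Then $1\le\nrm{\uv}\le\kappa^{1/(m-2)}$, $M\uv=\uv$ and $\nrm{M}_F\le\kappa$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues of modulus at least $1/2$. Its rank is at most $4\kappa^2$, and $\Pi\uv=\uv$.

For a unit vector $\zv$ in the range of $\Pi$, take $\yv=M\zv/\nrm{M\zv}$. Then $\T(\zv,\yv,\xv,\dots,\xv)=\lambda\nrm{M\zv}\ge2t$, so \eqref{eq:overlap} gives $\max_i|\zv^T\Pi\vv_i|\ge\alpha$. By separation, the convex hull of the vectors $\pm\Pi\vv_i$ contains the ball of radius $\alpha$ in the range of $\Pi$. Hence
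\[
\uv=\sum_{i\in S}b_i\Pi\vv_i,\qquad\sum_{i\in S}|b_i|\le\kappa/\alpha,\qquad|S|\le4\kappa^2 .
\]
The bound on $|S|$ comes from taking a basic optimal solution of the linear program that minimizes $\sum_i|b_i|$. Put $\yv_i=b_iM^j\vv_i$. Lemma~\ref{lem:grow} gives $\yv_i\yv_i^T\preceq B_i$. Since $M^j\uv=\uv$,
\begin{equation}\label{eq:local}
\Big\|\sum_{i\in S}\yv_i-\uv\Big\|=\Big\|M^j(I-\Pi)\sum_{i\in S}b_i\vv_i\Big\|\le2^{-j}\kappa/\alpha\le\eps .
\end{equation}

\emph{Step 3: splitting.} Partition $S$ into the connected components $L$ of the graph induced on it. These are clusters. Put $\wv_L=\sum_{i\in L}\yv_i$. Indices in different components satisfy $\iota(\yv_i,\yv_l)\le\eps^2$, by \eqref{eq:iota2}. So $\iota(\wv_L,\wv_{L'})=O^*(\eps^2)$ for $L\ne L'$. The interaction dominates the inner product, so \eqref{eq:local} gives
\begin{equation}\label{eq:energy}
\sum_L\nrm{\wv_L}^2=\nrm{\uv}^2+O^*(\eps).
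\end{equation}
In particular every $\wv_L$ lies in $\mathbb B$, and Lemma~\ref{lem:add} applies. Together with \eqref{eq:local} and $\fv(\uv)=\bm0$, it yields
\[
\sum_L\nrm{\fv(\wv_L)}^2=\Big\|\sum_L\fv(\wv_L)\Big\|^2+O^*(\eps^2)=O^*(\eps^2).
\]
Thus $\fv(\wv_L)=O^*(\eps)$ for each $L$, and so
\[
\nrm{\wv_L}\le\nrm{\T}\nrm{\wv_L}^{m-1}+O^*(\eps).
\]
If $\nrm{\wv_L}\le3/4$, this forces $\wv_L=O^*(\eps)$, and we discard the component. Otherwise it gives $\nrm{\T}^{2/(m-2)}\nrm{\wv_L}^2\ge1-O^*(\eps)$. By \eqref{eq:energy}, the number $k$ of remaining components satisfies
\[
k\le(\nrm{\T}/\lambda)^{2/(m-2)}+O^*(\eps).
\]
Their sum is $\uv+O^*(\eps)$, so $k\ge1$. Finally, Lemma~\ref{lem:grow} gives $\dist(\wv_L,V_L)\le4\kappa^2\eps$.

\emph{Step 4: the atoms.} The residual map of the restriction $\T_{V_L}$ is $P_{V_L}\fv$. By Step 3, there is an $\eps_1=\kappa^C\eps$, independent of $\uv$, such that $P_{V_L}\wv_L$ belongs to the set $Z_{\eps_1}$ of this restriction.

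For every cluster with $V_L\ne\{\bm0\}$, draw the samples of Lemma~\ref{lem:cover}(ii) for $\T_{V_L}$ with accuracy $\eps_1$. Take $p$ to be $2^{-n-2}$ divided by the number of clusters. If all these draws succeed, then for every $\uv$ each remaining $\wv_L$ is within $O^*(\eps)$ of a sample. That sample has norm at least $1/2$ and satisfies $\nrm{\fv}\le\eps_2/64$, for a suitable $\eps_2=\kappa^C\eps$. Among the samples of the cluster that pass these two tests, keep a maximal subset with pairwise distances above $2\eps_2$. Let $\At$ be the union of these subsets.

Each remaining $\wv_L$ is within $O^*(\eps)$ of an atom. Step 3 and the bound $\iota(\yv,\zv)\le2\nrm{\yv}\nrm{\zv}$ now prove (ii). The first two claims of (i) hold by construction.

By Lemma~\ref{lem:cover}(i), a cluster contributes at most $F_1=((2\Delta)^{\log\kappa}/\eps)^{C\kappa^2}$ atoms, all in $V_L\cap\mathbb B$. Therefore
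\[
\sum_{\av\in\At}\av\av^T\preceq\rho^2F_1\sum_LP_{V_L}\preceq\rho^2F_1\eps^{-2}\Delta^{8\kappa^2}\sum_iB_i\preceq F(\kappa,\delta)\,I,
\]
where the last step uses \eqref{eq:Delta}. Taking traces bounds $|\At|$. There are at most $Kn\Delta^{8\kappa^2}$ clusters, so the total cost is at most $F(\kappa,\delta)n^C$. The failure probability is at most $2^{-n-1}$.
\end{proof}

\section{\normalfont Proofs of Theorems \ref{thm:list}, \ref{thm:count} and \ref{thm:norm}}\label{app:list}

We use the Newton--Kantorovich theorem \cite{OR} in the following form. Suppose that $s(\vv)\ge s_0$, that $J$ is $\Gamma$-Lipschitz on the ball of radius $2\nrm{\fv(\vv)}/s_0$ about $\vv$, and that $\nrm{\fv(\vv)}\le s_0^2/(4\Gamma)$. Then Newton's iteration from $\vv$ converges quadratically to a root in that ball. In our applications $\Gamma=O^*(1)$.

We also need a separation bound. Let $\uv$ be the root of an eigenpair in $\Eig(1/\kappa-\gamma/2,\gamma/2)$. Since $\lambda\le1$, \eqref{eq:stable} gives $s(\uv)\ge\gamma/2$. Any root $\uv'$ within distance one of $\uv$ satisfies $s(\uv)\nrm{\uv'-\uv}\le\Gamma\nrm{\uv'-\uv}^2$, by Taylor's formula. Hence
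\begin{equation}\label{eq:sep}
\nrm{\uv'-\uv}\ge\gamma\kappa^{-C}\qquad\text{for every root }\uv'\ne\uv .
\end{equation}
In the next two proofs $\delta=(\gamma/\kappa)^{C_0}$, and the exponents hidden in $O^*$ do not depend on $C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\emph{Every listed vector is valid.} A vector $\vv$ that passes the test of Algorithm~\ref{alg:list} has $1/2\le\nrm{\vv}\le2\kappa$ and $s(\vv)\ge c\gamma$. So Newton's iteration converges quadratically to a root within $O^*(\sqrt\delta/\gamma)$ of $\vv$. Over this distance, $\lambda(\cdot)$ and $\lambda(\cdot)s(\cdot)$ change by $O^*(\sqrt\delta/\gamma)$, which is at most $\gamma/4$ for large $C_0$. By \eqref{eq:stable}, the root belongs to an eigenpair in $\Eig(1/\kappa-\gamma/2,\gamma/2)$.

\emph{Partial sums are stable.} Let $\uv$ be the root of an eigenpair $(\xv,\lambda)\in\Eig(1/\kappa,\gamma)$. Take $\av_1,\dots,\av_k$ from Theorem~\ref{thm:atoms}, and put $\pv_l=\av_1+\dots+\av_l$. By part (i) of that theorem, each atom has $\nrm{\av}^{m-2}\ge1-2\delta$. Lemma~\ref{lem:add} gives, for $1\le l\le k$,
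\[
\fv(\pv_l)=O^*(\delta),\qquad1-O^*(\delta)\le\nrm{\pv_l}^2\le\nrm{\uv}^2+O^*(\delta).
\]
Thus $\lambda(\pv_l)\ge\lambda-O^*(\delta)$. Now put $B=(m-1)M(\pv_l)$ and $B'=(m-1)\sum_{i>l}M(\av_i)$. The same lemma gives
\[
J(\uv)=B+B'-I+O^*(\delta),\qquad B'B=O^*(\delta).
\]
Suppose that $B\zv=\beta\zv$ with $\nrm{\zv}=1$ and $|\beta-1|\le1/2$. Then $B'\zv=B'B\zv/\beta=O^*(\delta)$, and so
\[
\gamma/\lambda\le\nrm{J(\uv)\zv}\le|\beta-1|+O^*(\delta).
\]
As $\gamma/\lambda\le1/2$, it follows that $s(\pv_l)\ge\gamma/\lambda-O^*(\delta)$. Therefore $\lambda(\pv_l)s(\pv_l)\ge\gamma-O^*(\delta)$.

\emph{Every required root is listed.} By the Newton--Kantorovich theorem, there is a root $\uv_l=\pv_l+O^*(\delta/\gamma)$. Its eigenpair lies in $\Eig(1/\kappa-\gamma/2,\gamma/2)$, and \eqref{eq:sep} gives $\uv_k=\uv$. Set $\uv_0=\pv_0=\bm0$.

Suppose that the queue at some time holds a vector $\wv$ within $\delta$ of $\uv_{l-1}$, as it does for $l=1$. Then $\wv+\av_l=\pv_l+O^*(\delta/\gamma)$. By the estimates above, this vector passes the test. Its Newton limit is within $O^*(\sqrt\delta/\gamma)$ of $\uv_l$, so it equals $\uv_l$ by \eqref{eq:sep}. Hence a vector within $\delta$ of $\uv_l$ enters the list and the queue, either now or earlier. By induction, $\uv$ is listed.

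\emph{Cost.} The algorithm tests $|\At|(1+|\mathbb L|)$ vectors. It remains to recognize repeated roots without scanning the list. By B\'ezout's theorem, $\fv$ has at most $(m-1)^n$ nonsingular roots. Draw one standard Gaussian vector $\gv\in\R^n$. By \eqref{eq:sep} and a union bound, with probability at least $1-2^{-n-1}$ we have $\nrm{\gv}\le C^n$, and the values $\gv^T\uv$ of the roots that can be listed differ pairwise by at least $\gamma\kappa^{-C}C^{-n}$. The Newton steps compute these values to within a tenth of this gap. A balanced search tree on them decides in $O(n)$ comparisons whether a root is new. The stated cost follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Each root of an eigenpair in $\Eig(1/\kappa,\gamma)$ is within $\delta$ of a sum of between one and $k$ atoms. By \eqref{eq:sep}, distinct roots give distinct sums. This proves the first bound.

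If $n\le m^2\kappa^2+1$, the second bound follows from B\'ezout's theorem. Otherwise, consider such a root $\uv$. Since $\nrm{M(\uv)}_F\le\kappa$, the matrix $M(\uv)$ has at most $(m-1)^2\kappa^2$ eigenvalues that are at least $1/(m-1)$. So $H_p(\xv)$ has a negative eigenvalue.

Suppose that the sum for $\uv$ contains two atoms $\av_1,\av_2$. Lemma~\ref{lem:add} gives $M(\uv)\av_i=\av_i+O^*(\delta)$ for $i=1,2$. These atoms are nearly orthogonal and have norm at least $1/2$. A unit vector $\zv\perp\xv$ in their span therefore satisfies $\zv^TJ(\uv)\zv=m-2+O^*(\delta)>0$, and $H_p(\xv)$ is indefinite. So each power-stable root is within $\delta$ of a single atom. By \eqref{eq:sep}, there are at most $|\At|$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We may assume that $\T\ne0$ and rescale to $\sigma(\T)=1$. For (i), compute the atoms of $\T$ and of $-\T$ with accuracy $\delta/(2m)$. Normalize them and return the one with the largest $|\mu|$. One of $\pm\T$ has an eigenpair with $\lambda=\nrm{\T}\ge1/\kappa$, and for it Theorem~\ref{thm:atoms} gives $k=1$. Its root has norm at least one, so some normalized atom is within $\delta/m$ of the eigenvector. Now apply \eqref{eq:lip}.

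For (ii), run the same procedure with $\kappa=1/\eps$ and $\delta=\eps$, and return any unit vector if there are no atoms. If $\nrm{\T}<\eps$, every unit vector satisfies the claim. Otherwise (i) applies.
\end{proof}

\section{\normalfont Proof of Proposition \ref{prop:eth}}\label{app:eth}

Take a graph with $N$ vertices, a nonempty edge set $E$ and clique number $\omega$. The Motzkin--Straus theorem \cite{MS} states that
\[
\max_{\nrm{\xv}=1}\sum_{\{i,j\}\in E}x_i^2x_j^2=\frac12\Big(1-\frac1\omega\Big).
\]
For $m=4$, let $\T$ be the tensor of this form. The rows of its unfolding have disjoint supports, and row $i$ has $3\deg(i)$ entries equal to $1/6$. So $\sigma(\T)^2\le N/12$, while $\nrm{\T}\ge1/4$.

For $m=3$, following \cite{Nes}, use the form $\sum_{\{i,j\}\in E}x_ix_jy_{ij}$ in $N+|E|$ variables. Maximizing first over the direction of $\yv$ gives $\nrm{\T}^2=\frac2{27}(1-1/\omega)\ge1/27$. The rows of the unfolding again have disjoint supports, and $\sigma(\T)^2\le N/18$.

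In both cases we may take $\kappa^2=2N$. The values of $\nrm{\T}$ for different clique numbers have relative gaps of at least $1/(2N^2)$. An approximation with relative error $\kappa^{-6}=1/(8N^3)$ thus determines $\omega$. An algorithm as in the proposition would find the clique number in time $2^{o(N)}$, which the exponential time hypothesis excludes \cite{IPZ}.\qed

\end{document}
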